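\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\PP}{\mathscr P}
\newcommand{\HH}{\mathscr H}
\newcommand{\WW}{\mathscr W}
\newcommand{\KK}{\mathscr K}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\begin{document}

\title[Optimality in general sense among all policies]
{On the Optimality in General Sense for Block Search among All Deterministic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A search for the maximum of a unimodal function is optimal in the general
sense if it minimizes the largest ratio, over all $n$, of its error after
$n$ steps to the least error possible when $n$ is known beforehand. For
blocks of a fixed odd size $k\ge3$, M.~F.~Chen and D.~H.~Huang found the
best of the so-called basic policies. We remove the restriction to basic
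policies. For every fixed block size, we find the exact optimal ratio among
all deterministic policies, and a policy which attains it. For every odd
$k\ge 3$ this policy is strictly better than that of Chen and Huang. For an
arbitrary sequence $\{k_n\}$ of block sizes, we prove the sharp universal
bound $2$ for the optimal ratio, and determine its reciprocal up to an
error $4/\min_nk_n$.
\end{abstract}

\maketitle

\section{Background and Main Results}

We begin with the model and with what is known about it. The new results
are (1.7)--(1.10).

A function $f$ on an interval is \emph{unimodal} if it is strictly
increasing up to some point $c_f$ and strictly decreasing from $c_f$ on.
The interval is $[0,1]$ unless another one is specified. Fix positive
integers $k_1,k_2,\dots$, the \emph{block sizes}.

\begin{stmt}{(1.1) Definition}
A policy $\PP$ is a deterministic rule which, at the $n$-th step, selects
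$k_n$ test points on the basis of the earlier points and the values of $f$
there. Its accuracy at the $n$-th step is
$\delta(\PP,n)=\sup_f|c_f-c_f(\PP,n)|$, where $f$ runs over the unimodal
functions and $c_f(\PP,n)$ is a best point tested in the first $n$ steps.
\end{stmt}

The problem with a prescribed number of steps was solved by Kiefer
\cite{K} for $k_n\equiv1$. For blocks, see Avriel and Wilde \cite{AW1},
Karp and Miranker \cite{KM}, Beamer and Wilde \cite{BW} and Hong \cite{H}.
In Hong's form (see \cite[Theorem (1.11)]{CH}), the answer is
$\min_\PP\delta(\PP,n)=1/R_n$, where
\[
R_n=(1,0)\,c(k_1)\cdots c(k_n)\binom12,\quad
c(2i-1)=\begin{pmatrix}0&i\\1&i\end{pmatrix},\quad
c(2i)=\begin{pmatrix}1&i\\0&i+1\end{pmatrix}. \tag{1.2}
\]
When $k_n\equiv2i-1$, we have $R_n=F_{n+1}$ with
\[
F_0=F_1=1,\qquad F_n=i(F_{n-1}+F_{n-2}),\quad n\ge2 .
\]
In this case, $\omega$ denotes the positive root of $i(\omega+\omega^2)=1$.

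The minimizing policy depends on $n$. The golden section search $\WW$ and
its block version \cite{AW2} do not, and their optimality as $n\to\infty$
was studied by Hua and by Hong (see \cite{H} and \cite[Sections 1 and 4]{CH}).
The following criterion, due to M.~F.~Chen, takes all steps into account.

\begin{stmt}{(1.3) Definition}
Put $\delta(\PP)=\sup_{n\ge1}R_n\delta(\PP,n)$ and
$\delta^*=\inf_\PP\delta(\PP)$. A policy with $\delta(\PP)=\delta^*$ is
called optimal in the general sense.
\end{stmt}

The earlier results on this criterion that we know of concern restricted
classes. A policy is \emph{basic} if, at each step, the tested points cut
the remaining interval into pieces of two alternating lengths. For
$k_n\equiv1$, this means that each new point is placed symmetrically to the
surviving one. We quote the next theorem from \cite[(1.8), (1.13) and the
paragraph after (1.13)]{CH}.

\begin{stmt}{(1.4) Theorem (Chen)}
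The minimum of $\delta(\PP)$ over basic policies is $\delta(\WW)=\sqrt5-1$
if $k_n\equiv1$, is $9/7$ if $k_n\equiv2$, and is $(k+2)/(k+1)$ if
$k_n\equiv k$ with $k\ge4$ even.
\end{stmt}

The closest work to ours is \cite[Theorem (1.15) and Lemma (3.3)]{CH}.

\begin{stmt}{(1.5) Theorem (Chen and Huang)}
Let $k_n\equiv2i-1$, $i\ge2$. The minimum of $\delta(\PP)$ over basic
policies is attained by an explicit policy $\HH$, and
$\delta(\HH)=F_4\omega^3$.
\end{stmt}

Does $\HH$ remain optimal when all policies compete? It does not. The true
optimum is given by an infinite series, and its form changes between the
block sizes $7$ and $9$. For odd $n$, set
\[
\Gamma_n=i^2\Bigl\{\frac{i+2}{F_{n+1}}
+(i+1)\sum_{j=1}^\infty\frac{i^j}{F_{n+1+2j}}\Bigr\}. \tag{1.6}
\]

\begin{stmt}{(1.7) Theorem}
Let $k_n\equiv2i-1$, $i\ge1$. Then
\[
\frac1{\delta^*}=\ell^*:=
\begin{cases}
\sum_{j\ge1}1/F_{2j}=\frac12+\frac15+\frac1{13}+\frac1{34}+\cdots,& i=1,\\[3pt]
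\Gamma_3,& i=2,3,4,\\[3pt]
i^2\{(i+2)/F_4+(i+1)\Gamma_7\},& i\ge5 .
\end{cases}
\]
The policy $\KK$ constructed in Section $3$ is optimal in the general sense.
\end{stmt}

\begin{stmt}{(1.8) Corollary}
Let $k_n\equiv2i-1$. Then $\delta(\KK)<\delta(\WW)$ for $i=1$, and
$\delta(\KK)<\delta(\HH)$ for all $i\ge2$. Hence no basic policy is optimal
in the general sense.
\end{stmt}

Here are the first values, rounded. They also show how little is lost by
using $\HH$.
\[
\begin{array}{l|ccccc}
\text{block size}&1&3&5&7&9\\\hline
\text{basic policies}&1.2361&1.3731&1.4864&1.5635&1.6200\\
\text{all policies}&1.2128&1.3716&1.4856&1.5631&1.6197
\end{array}
\]

The same method applies to even blocks. Thus $\delta^*$ is now known for
every constant block size.

\begin{stmt}{(1.9) Theorem}
If $k_n\equiv2$, then $\delta^*=24/19$. If all $k_n$ are even, $k_1\ge4$ and
$k_n\le k_1$ for all $n$, then $\delta^*=(k_1+2)/(k_1+1)$. In both cases an
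optimal policy exists.
\end{stmt}

The case of arbitrary $\{k_n\}$ was raised at the end of
\cite[Section 1]{CH}. We do not obtain the exact value in that generality,
but we determine it asymptotically as the smallest block becomes large,
uniformly over all sequences.

\begin{stmt}{(1.10) Theorem}
Let $\{k_n\}$ be arbitrary, $k=\min_nk_n$ and
\[
\Pi=\prod_{n:\ k_n\ \mathrm{odd}}\frac{k_n+1}{k_n+3}\in[0,1].
\]
Then
\[
\delta^*\le2,\qquad
\Bigl|\frac1{\delta^*}-\frac{1+\Pi}2\Bigr|\le\frac4k .
\]
No constant smaller than $2$ bounds $\delta^*$ for all sequences.
\end{stmt}

It is convenient to vary the interval instead of the ratio. Call $\ell>0$
\emph{attainable} if some policy on $[0,\ell]$ has $\delta(\PP,n)\le1/R_n$
for all $n\ge1$. By scaling, $1/\delta^*$ is the supremum of the attainable
lengths, and a policy attaining this supremum is optimal after rescaling to
$[0,1]$.

Section 2 treats two auxiliary sequences. In Section 3 we describe policies
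by sets of pairs, construct $\KK$, and explain the plan for proving its
optimality. Section 4 shows how the requirements at remote steps restrict a
policy at the early ones. Theorem (1.7) and its corollary are proved in
Section 5, and Theorems (1.9) and (1.10) in Sections 6 and 7.

\section{Properties of the $w$-sequence and the $a$-sequence}

In this section $k_n\equiv2i-1$. Put
\[
\rho=i\omega^2=1-i\omega=\frac{\omega}{1+\omega},\qquad
L=\frac12+\frac32\sqrt{\frac i{i+4}},\qquad \kappa=1-\frac1L .
\]
Then $0<\kappa<1/2$. As $i$ grows, $L$ and $\kappa$ increase, while $\omega$
and $\rho$ decrease. Moreover,
\[
(i+1)\rho=i(i+1)\omega^2=(1-\rho)^2+\rho<1. \tag{2.1}
\]
For $n\ge0$ define
\[
w_n=\frac{\omega^n}L,\qquad
a_n=\begin{cases}1/F_{n+1},&n\text{ odd},\\
\sum_{j\ge1}i^j/F_{n+2j},&n\text{ even},\end{cases}\qquad
r_n=\frac{\kappa\rho^n}{1+\kappa\rho^n}.
\]
Thus $w_n=i(w_{n+1}+w_{n+2})$, and $r_n$ is strictly decreasing. Solving the
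recurrence for $F_n$, as in \cite[(2.5)]{CH}, gives
\[
F_{n+1}w_n=1-\kappa(-\rho)^n. \tag{2.2}
\]

\begin{stmt}{(2.3) Lemma}
For all $n$ we have $0<a_n<w_n$ and $a_n\le1/F_{n+1}$. Furthermore,
\begin{align*}
&a_n\ge(1-r_{n+1})w_n,&& i(a_{n+1}+a_{n+2})=a_n&&(n\text{ even}),\tag{2.4}\\
&a_n=(1-r_n)w_n,&& i(a_{n+1}+a_{n+2})-a_n\ge(r_n-r_{n+2})w_n&&(n\text{ odd}).\tag{2.5}
\end{align*}
\end{stmt}

\begin{proof}
For odd $n$, (2.2) says that $a_n=(1-r_n)w_n$. Let $n$ be even. Since
$i^jw_{n+2j}=\rho^jw_n\to0$, the recurrence for $w_n$ gives
$w_n=\sum_{j\ge1}i^jw_{n+2j-1}$. By definition,
$a_n=\sum_{j\ge1}i^ja_{n+2j-1}$. This yields the equality in (2.4), and a
termwise comparison yields $(1-r_{n+1})w_n\le a_n<w_n$. Also
$w_n<1/F_{n+1}$ by (2.2). Finally, for odd $n$, these bounds give
$i(a_{n+1}+a_{n+2})\ge(1-r_{n+2})w_n$.
\end{proof}

For odd $n\ge3$, we may now rewrite (1.6) as
\[
\Gamma_n=i^2\{(i+2)a_n+(i+1)a_{n+1}\}=i\{(i+1)a_{n-1}+ia_n\}. \tag{2.6}
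\]
The last expression is at least $i(a_{n-2}+a_{n-1})$ by (2.5), and it
becomes $w_{n-3}$ if $a$ is replaced by $w$. Hence
\[
a_{n-3}\le\Gamma_n\le w_{n-3}. \tag{2.7}
\]

The next lemma is the source of the distinction between $i\le4$ and
$i\ge5$. Its proof is a computation, which we postpone to the end of
Section 5.

\begin{stmt}{(2.8) Lemma}
Let $i\ge2$. For odd $n\ge3$, put $d_n=w_n+w_{n+1}-a_n-a_{n+1}$. Then

{\rm i)} $(i+2)d_n\le w_{n+2}$;

{\rm ii)} $d_n\le w_{n+4}$, provided $n\ge5$ or $i\le4$;

{\rm iii)} $i(a_4+a_5)-a_3\ge a_7$, provided $i\ge5$.
\end{stmt}

\section{The Accuracy of $\KK$. The Plan of the Main Proof}

The tools (3.1)--(3.6) are valid for arbitrary block sizes.

\begin{stmt}{(3.1) Definition}
A set $S\subset[0,\infty)^2$ is solid if, together with $(x,y)$, it contains
$(y,x)$ and $[0,x]\times[0,y]$. The hull of a set is the smallest solid set
containing it. An $S$-chain is a sequence $g_1,\dots,g_m$, $m\ge2$, with
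$(g_j,g_{j+1})\in S$ for all $j<m$. Its cut at $\tau$, where $1\le\tau<m$,
is the pair
\[
(g_1+\dots+g_\tau,\ g_{\tau+1}+\dots+g_m).
\]
The cut at $m-1$ is called the last cut.
\end{stmt}

One should think of $(x,y)$ as the distances from the best tested point to
the ends of the remaining interval.

\begin{stmt}{(3.2) Lemma}
Let $\PP$ be a policy on $[0,\ell]$ and let $S_0$ be the hull of
$\{(\ell,0)\}$. There are solid sets $S_n\subset[0,\delta(\PP,n)]^2$,
$n\ge1$, such that for every $n\ge0$ each pair in $S_n$ is a cut of an
$S_{n+1}$-chain with $k_{n+1}+2$ terms.
\end{stmt}

\begin{proof}
Consider a record of $n\ge1$ steps of $\PP$, that is, the tested points
with their values. Call it regular if the values increase strictly up to a
tested point $z$, the peak, and decrease strictly after it. Let $z-x$ and
$z+y$ be the nearest tested points on the two sides of $z$, an end of
$[0,\ell]$ being used if there is none. Let $S_n$ be the hull of the pairs
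$(x,y)$ of all regular records. For $t=z$, and for every $t\in(z-x,z+y)$,
there is a piecewise linear unimodal function which has the given record
and has its maximum at $t$. Hence $x,y\le\delta(\PP,n)$.

The record determines the points of the next step. List $z$ and those new
points which lie in $(z-x,z+y)$ as $z_1<\dots<z_m$, so that
$m\le k_{n+1}+1$. Put $z_0=z-x$ and $z_{m+1}=z+y$. Taking $t=z_j$ above, we
see that each $z_j$, $1\le j\le m$, is the peak of a regular record of
$n+1$ steps, whose pair is $(z_j-z_{j-1},z_{j+1}-z_j)$. So the gaps form an
$S_{n+1}$-chain of which $(x,y)$ is a cut. As $S_{n+1}$ is solid, we may
append zeros to reach $k_{n+1}+2$ terms. By reversing the chain or
decreasing its terms, we obtain the same property for all pairs of the hull.

For $n=0$, use in the same way the at most $k_1+1$ gaps made by the first
step, followed by zeros.
\end{proof}

For the converse, say that a chain with positive terms \emph{covers}
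$(x,y)$ if one of its cuts is at least $(x,y)$ in both coordinates.

\begin{stmt}{(3.3) Lemma}
For $n\ge1$, let $D_n$ be a finite set of pairs of positive numbers, with
hull $S_n$. Suppose that $\ell$ is the sum of an $S_1$-chain with $k_1+1$
positive terms, and that each pair in $D_n$ is covered by an
$S_{n+1}$-chain with $k_{n+1}+2$ terms. Then there is a policy on
$[0,\ell]$ for which every $\delta(\PP,n)$ is at most the largest
coordinate occurring in $D_n$.
\end{stmt}

\begin{proof}
At the first step, divide $[0,\ell]$ according to the given chain. After the
$n$-th step, we keep a best tested point $z$ and its neighbours $z-x$, $z+y$
among the tested points and the ends of $[0,\ell]$. Inductively,
$(x,y)\in S_n$ and $x,y>0$. Then $(x,y)$ is covered by one of the given
chains or by its reverse. Shrink the terms on each side of the cut
proportionally, so that their sums become $x$ and $y$. The result is an
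$S_{n+1}$-chain with positive terms. It divides $[z-x,z+y]$ at $z$ and at
$k_{n+1}$ other points, and these are the points we test. Keeping a best one
of the $k_{n+1}+1$ dividing points completes the induction.

By unimodality $c_f\in[z-x,z+y]$, so $|c_f-z|\le\max\{x,y\}$. If another
tested point ties with $z$, it is a neighbour of $z$ and $c_f$ lies between
the two. The same bound therefore holds for that point.
\end{proof}

For the sets of Lemma (3.2), write
\[
h_n(p,q)=\sup_{(x,y)\in S_n}(px+qy),\qquad u_n=h_n(1,0),\qquad v_n=h_n(1,1).
\]
Then $u_0=\ell$ and $u_n\le v_n\le2u_n$. In an $S_n$-chain, $2j$ consecutive
terms have sum at most $jv_n$, and $2j+1$ consecutive terms have sum at most
$jv_n+u_n$. In particular, we recover Hong's inequalities
(\cite{H}; see \cite[(4.2)]{CH}):
\[
\binom{u_n}{v_n}\le c(k_{n+1})\binom{u_{n+1}}{v_{n+1}},\qquad n\ge0. \tag{3.4}
\]
The suprema $u_{n+1}$ and $v_{n+1}$ may come from different pairs, so (3.4)
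loses information. The following averaging argument avoids this loss.

\begin{stmt}{(3.5) Lemma}
Let $p\ge q\ge0$, $p>0$. Every $S_n$-chain $g_1,\dots,g_{2i+1}$ satisfies
\[
p(g_1+\dots+g_{2i})+qg_{2i+1}\le h_n(ip+q,\,ip). \tag{3.6}
\]
\end{stmt}

\begin{proof}
Let $\lambda_t=tq/(i(ip+q))$ for $0\le t\le i$. Then $0\le\lambda_t\le1/i$.
For $1\le t\le i$, give the pair $(g_{2t+1},g_{2t})$ the weight $\lambda_t$
and the pair $(g_{2t-1},g_{2t})$ the weight $1/i-\lambda_t$. These pairs lie
in $S_n$ and the weights add up to $1$. In the weighted average of
$(ip+q)x+ipy$, the coefficient of $g_{2t}$ is $p$, that of $g_{2t-1}$ is
$(ip+q)(1/i-\lambda_t+\lambda_{t-1})=p$, and that of $g_{2i+1}$ is
$(ip+q)\lambda_i=q$.
\end{proof}

From here to the end of Section 5, let $k_n\equiv2i-1$. Denote by
$\langle x,y\rangle$ the alternating chain $x,y,x,\dots,y,x$ with $2i+1$
terms. Its last cut is $(i(x+y),x)$. By (2.4) and (2.5),
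\[
\langle a_{n+1},a_{n+2}\rangle\ \text{ covers }\ (a_n,a_{n+1}). \tag{3.7}
\]

\begin{stmt}{(3.8) Definition}
The policy $\KK$ is the one given by Lemma $(3.3)$, rescaled to $[0,1]$, for
the following sets and the chains named in the next proof. Put
$D_n=\{(a_n,a_{n+1})\}$, with these exceptions.

{\rm i)} If $i\ge2$, let $b=a_4$ for $i\le4$ and $b=\Gamma_7$ for $i\ge5$,
and let $b'=i(a_3+b)$. Put
\[
D_3=\{(a_3,b)\},\qquad D_2=\{(b',a_3)\},\qquad D_1=\{(x_1,y_1)\},
\]
where $(x_1,y_1)$ is the cut of $\langle b',a_3\rangle$ at $i+1$.

{\rm ii)} If $i\ge5$, let also $e=ia_6+(i-1)a_7$ and put
\[
D_5=\{(a_5,a_6),\ (e,a_6+a_7)\},\qquad D_4=\{(a_4,a_5),\ (\Gamma_7,e)\}.
\]
\end{stmt}

The choice of a middle cut for $D_1$ is the device by which Chen and Huang
pass from the golden block search to $\HH$.

\begin{stmt}{(3.9) Proposition}
These sets satisfy the hypotheses of Lemma $(3.3)$ with $\ell=\ell^*$, and
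all coordinates in $D_n$ are at most $1/F_{n+1}$. Hence $\ell^*$ is
attainable and $\delta(\KK)\le1/\ell^*$.
\end{stmt}

\begin{proof}
The pairs $(a_n,a_{n+1})$ are dealt with by (3.7) and Lemma (2.3). For
$i=1$, the first chain $a_1,a_2$ has sum $a_0=\ell^*$, and the proof is
complete. Let $i\ge2$.

a) \emph{The first three steps.} By Lemma (2.3) and (2.7), $b\le w_4$ and
$b'\le w_2$. Since $w_n<1/F_{n+1}$ for even $n$, the coordinates in $D_2$ and
$D_3$ are small enough. The pair $(b',a_3)$ is the last cut of
$\langle a_3,b\rangle$, and $(x_1,y_1)$ is a cut of $\langle b',a_3\rangle$.
The first chain $x_1,y_1,\dots,x_1,y_1$, with $2i$ terms, has sum
\[
i\{(i+1)b'+ia_3\}=i^2\{(i+2)a_3+(i+1)b\}=\ell^*.
\]
In $\langle b',a_3\rangle$, each term is at most $w_2$, and two adjacent
terms have sum at most $w_1/i$. Both $x_1$ and $y_1$ consist of at most
$i+1$ terms. As $F_2=2i$, we get
\[
LF_2\max\{x_1,y_1\}\le
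\begin{cases}(i+1)\omega=1-\rho+\omega,&i\text{ odd},\\
i\omega+2i\omega^2=1+\rho,&i\text{ even}.\end{cases}
\]
Now $\omega\le2\rho$, and $1+\rho<4/3<L$ for $i\ge2$. Hence
$x_1,y_1\le1/F_2$. This settles $i\le4$.

b) \emph{The additional pairs for $i\ge5$.} By Lemma (2.8)\,i),
$w_5-a_5\le d_5\le w_7$. Therefore
\[
a_6+a_7\le e\le w_5-w_7\le a_5 .
\]
Together with $\Gamma_7\le w_4$, this bounds the coordinates in $D_4$ and
$D_5$. The pair $(e,a_6+a_7)$ is the cut of $\langle a_6,a_7\rangle$ at
$2i-1$. By (2.6), $(\Gamma_7,e)$ is the last cut of
$\langle e,a_6+a_7\rangle$. It remains to cover $(a_3,\Gamma_7)$. Since
$e\le a_5$, the sequence
\[
\underbrace{a_4,a_5,a_4,\dots,a_5,a_4}_{2i-1\text{ terms}},\ e,\ \Gamma_7
\]
is an $S_4$-chain. By (2.5), $e\ge a_5-a_7$. So the first $2i$ terms have sum
at least $i(a_4+a_5)-a_7$, which is at least $a_3$ by Lemma (2.8)\,iii).
\end{proof}

We still have to show that no length greater than $\ell^*$ is attainable.
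Lemma (3.5) reduces this to a bound for $(i+2)x+(i+1)y$ on $S_3$. At an odd
step $n$, the last cut in (3.7) is too long and has to be shrunk, so that
some length is wasted. A policy can avoid this waste by using another cut,
but then $x$ drops by about $a_{n+2}$. The point of the next section is that
there is no intermediate possibility: a pair with large $x$ has
$x+y\le a_n+a_{n+1}$. The only exception occurs for $n=3$ and $i\ge5$, where
the waste is large enough to absorb one irregular piece, as in b) above.

\section{Restrictions Coming from Infinity}

Fix an attainable length $\ell$, a policy attaining it, and the sets $S_n$
of Lemma (3.2). Then
\[
u_n\le1/F_{n+1}=a_n<w_n\qquad\text{for odd }n. \tag{4.1}
\]

\begin{stmt}{(4.2) Lemma}
For all $n\ge1$, we have $u_n\le w_n$ and $v_n\le W_n:=w_n+w_{n+1}$.
\end{stmt}

\begin{proof}
Let $n$ be odd. Two applications of (3.4), together with (4.1), give
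\[
v_n\le iu_{n+2}+i(i+1)v_{n+2}\le iw_{n+2}+i(i+1)v_{n+2}.
\]
On the other hand, $W_n=iw_{n+2}+i(i+1)W_{n+2}$. Hence, for every $j\ge1$,
\[
v_n-W_n\le(i(i+1))^j(v_{n+2j}-W_{n+2j})\le2\bigl(i(i+1)\omega^2\bigr)^jw_n .
\]
The right side tends to $0$ by (2.1). For even $n$, (3.4) now gives
$u_n\le iW_{n+1}=w_n$ and $v_n\le w_{n+1}+iW_{n+1}=W_n$.
\end{proof}

In the rest of this section, $i\ge2$ and $n\ge3$ is odd. Call a pair
$(x,y)\in S_n$ \emph{long} if $x>w_n-w_{n+2}$. By Lemma (4.2), every
$S_{n+1}$-chain $g_1,\dots,g_{2i+1}$ satisfies
\[
g_1+\dots+g_{2i-1}\le(i-1)W_{n+1}+w_{n+1}=w_n-w_{n+2}. \tag{4.3}
\]
Thus a long pair can only be the last cut of such a chain.

\begin{stmt}{(4.4) Proposition}
Suppose that $n\ge5$ or $i\le4$. Then every long pair $(x,y)\in S_n$
satisfies $x+y\le a_n+a_{n+1}$.
\end{stmt}

\begin{proof}
Let $\eta_n$ be the least nonnegative number such that
$x+y\le a_n+a_{n+1}+\eta_n$ for all long pairs in $S_n$. By Lemmas (4.2)
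and (2.8)\,ii), $\eta_n\le d_n\le w_{n+4}$. We claim that
\[
\eta_n\le i\eta_{n+2}. \tag{4.5}
\]
Iteration then gives $\eta_n\le i^jw_{n+2j+4}=\rho^jw_{n+4}\to0$, as required.

To prove (4.5), take a long pair with $x+y>a_n+a_{n+1}$. It is the last cut
of an $S_{n+1}$-chain $g_1,\dots,g_{2i+1}$, so $y=g_{2i+1}$. By (4.3),
\[
y+g_{2i}>a_n+a_{n+1}-w_n+w_{n+2}=w_{n+1}+w_{n+2}-d_n .
\]
The pair $(y,g_{2i})$ belongs to $S_{n+1}$, and so it is a cut of an
$S_{n+2}$-chain $g'_1,\dots,g'_{2i+1}$. If a term of odd index is deleted
from this chain, the other terms form $i$ adjacent pairs, of total sum at
most $iW_{n+2}=w_{n+1}$. Consequently,
\[
g'_{2t-1}>w_{n+2}-d_n\ge w_{n+2}-w_{n+4},\qquad 1\le t\le i .
\]
So all the pairs $(g'_{2t-1},g'_{2t})$ are long in $S_{n+2}$. By (2.4),
\[
y\le g'_1+\dots+g'_{2i}\le i(a_{n+2}+a_{n+3}+\eta_{n+2})=a_{n+1}+i\eta_{n+2}.
\]
Since $x\le a_n$ by (4.1), this proves (4.5).
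\end{proof}

\begin{stmt}{(4.6) Corollary}
A pair $(x,y)\in S_n$ satisfies
\[
(i+2)x+(i+1)y\le(i+2)a_n+(i+1)a_{n+1},
\]
except possibly when $n=3$, $i\ge5$ and the pair is long.
\end{stmt}

\begin{proof}
The left side is $x+(i+1)(x+y)$. For a long pair, apply (4.1) and
Proposition (4.4). For any other pair, we have
$x\le w_n-w_{n+2}\le a_n+d_n-w_{n+2}$ and $x+y\le W_n=a_n+a_{n+1}+d_n$. Hence
the left side exceeds the right side by at most $(i+2)d_n-w_{n+2}$. This
number is nonpositive by Lemma (2.8)\,i).
\end{proof}

\section{Proof of Theorem (1.7)}

We keep the notation of Section 4. In view of Proposition (3.9), it suffices
to prove that $\ell\le\ell^*$.

(I) Let $i=1$. A pair in $S_n$ is a cut of a chain with three terms, so one
of its coordinates is a single term. Hence $v_n\le u_n+u_{n+1}$. By (3.4),
$u_{n+1}\le v_{n+2}$ and $\ell\le v_1$. It follows that
\[
\ell\le u_1+u_3+\dots+u_{2j-1}+v_{2j+1},\qquad j\ge1 .
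\]
Using (4.1) and letting $j\to\infty$, we get $\ell\le\sum_j1/F_{2j}=\ell^*$.

For the other cases, note that Lemmas (3.2) and (3.5) give
$h_n(p,q)\le h_{n+1}(ip+q,ip)$ whenever $p\ge q\ge0$, $p>0$. Indeed, among
the cuts of a given chain, the last one maximizes $px+qy$. Three
applications, starting from $(p,q)=(1,0)$, yield
\[
u_{n-3}\le h_{n-2}(i,i)\le h_{n-1}(i^2+i,i^2)\le i^2h_n(i+2,i+1),
\qquad n\ge3. \tag{5.1}
\]

(II) Let $2\le i\le4$. By (5.1), Corollary (4.6) with $n=3$, and (2.6), we
have $\ell=u_0\le\Gamma_3=\ell^*$.

(III) Let $i\ge5$. The same argument with $n=7$ gives $u_4\le\Gamma_7$. A
long pair $(x,y)\in S_3$ is the last cut of an $S_4$-chain, so $x\le a_3$
and $y\le u_4\le\Gamma_7$. To any other pair of $S_3$ we apply
Corollary (4.6) and the inequality $a_4\le\Gamma_7$ from (2.7). In both cases,
\[
(i+2)x+(i+1)y\le(i+2)a_3+(i+1)\Gamma_7 .
\]
Now (5.1) with $n=3$ gives $\ell\le\ell^*$. \qed

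\begin{proof}[Proof of Corollary $(1.8)$]
For $i=1$, the first five terms of the series give
$\ell^*>0.81>1/(\sqrt5-1)$. For $i\ge2$, (2.7) shows that
$\ell^*\ge\Gamma_3$. Since $a_3=(1-r_3)w_3$ and $a_4>(1-r_3)w_4$, we obtain
from (2.6) that
\[
\ell^*>(1-r_3)w_0=\frac{a_3}{\omega^3}=\frac1{F_4\omega^3}.
\]
The assertions now follow from Theorems (1.4), (1.5) and (1.7).
\end{proof}

We close the section with the postponed computation.

\begin{proof}[Proof of Lemma $(2.8)$]
By (2.4), (2.5) and $\kappa<1/2$,
\[
d_n\le r_nw_n+r_{n+2}w_{n+1}\le\kappa(1+\omega\rho^2)\rho^nw_n\le\rho^nw_n.
\tag{5.2}
\]

i) By (2.1),
$(i+2)\rho^3=i(i+2)\rho^2\omega^2\le((i+1)\rho)^2\omega^2\le\omega^2$.
Now use (5.2).

ii) For $n\ge5$, use (5.2) and $\rho^5=(i\rho)^2\rho\,\omega^4\le\omega^4$.
For $n=3$, since $\rho^3=i^2\rho\,\omega^4$, we need
\[
\kappa\, i^2\rho\,(1+\omega\rho^2)\le1 .
\]
For $i\le4$ we have $\kappa<0.36$. If $i=2$ or $3$, then $i^2\rho<2$ and
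$\omega\rho^2<0.1$, which suffices. If $i=4$, then $\rho=3-2\sqrt2<0.172$ and
$\omega<0.21$. The left side is then less than
$0.36\cdot16\cdot0.172\cdot1.007<1$.

iii) We have
$r_3-r_5\ge\kappa\rho^3(1-\kappa\rho^3)-\kappa\rho^5\ge\kappa\rho^3(1-2\rho^2)$
and $\rho^3=i(1-\rho)^2\omega^4$. For $i\ge5$, we have $\kappa>0.38$ and
$\rho<0.15$. Thus (2.5) gives
\[
i(a_4+a_5)-a_3\ge\kappa\, i(1-\rho)^2(1-2\rho^2)w_7
\ge0.38\cdot5\cdot0.85^2\cdot0.95\,w_7>w_7>a_7. \qedhere
\]
\end{proof}

\section{Proof of Theorem (1.9)}

Let all $k_n$ be even. Put $m_n=k_n/2+1$, $t_n=1/(2m_1\cdots m_n)$ and
$i=k_1/2$. By (1.2), $R_n=2m_1\cdots m_n-1$, and so
\[
1/R_n=t_n(1+1/R_n).
\]
Let $\ell$ be attainable, and let $S_n$ be the sets of Lemma (3.2). By (3.4),
$v_n\le m_{n+1}\cdots m_N\cdot2/R_N$ for all $N>n\ge1$. Let $N\to\infty$.
Also, $\ell$ is at most the sum of an $S_1$-chain with $2i+1$ terms, to
which (3.6) applies with $p=q=1$. We obtain
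\[
v_n\le2t_n,\qquad \ell\le h_1(i+1,i). \tag{6.1}
\]

(I) Let $i\ge2$ and $m_n\le i+1$ for all $n$. Set
$E_n=h_n(i+1,i)-(2i+1)t_n$. We claim that $E_n\le\max\{0,E_{n+1}\}$ for
$n\ge1$. Write $m=m_{n+1}$, so that $t_n=mt_{n+1}$. Let $(x,y)\in S_n$ be the
cut at $\tau$ of an $S_{n+1}$-chain $g_1,\dots,g_{2m}$, and put
$E=(i+1)x+iy-(2i+1)t_n$.

If $\tau\le2\lfloor m/2\rfloor$, then $x\le t_n$ and $x+y\le2t_n$ by (6.1).
Hence $E\le0$.

If $\tau=m$ is odd, then $x\le(m-1)t_{n+1}+g_m$ and
$y\le(m-1)t_{n+1}+g_{m+1}$. Since $(g_m,g_{m+1})\in S_{n+1}$, we get
$E\le E_{n+1}$.

If $\tau>m$, then $y$ is at most the sum of $m-1$ consecutive terms. For
either parity of $m$, this gives $y\le(m-2)t_{n+1}+1/R_{n+1}$. Moreover,
$x\le1/R_n$, $R_n\ge2i+1$ and $R_{n+1}\ge11$. Therefore
\[
\frac E{t_n}\le\frac{i+1}{R_n}-\frac im\Bigl(1-\frac1{R_{n+1}}\Bigr)
\le\frac35-\frac23\cdot\frac{10}{11}<0 .
\]

This proves the claim. As $E_n\le(2i+1)/R_n\to0$, we have $E_1\le0$, and so
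$\ell\le(2i+1)t_1=(k_1+1)/(k_1+2)$. This length is attained by Chen's policy
of equal divisions, that is, by $D_n=\{(t_n,t_n)\}$ in Lemma (3.3).

(II) Let $k_n\equiv2$. Then $v_n\le2^{-n}$, and $u_1,u_2,u_3$ are at most
$\frac13,\frac17,\frac1{15}$ respectively. We bound $2x+y$ for
$(x,y)\in S_1$. If $x\le\frac14$, then $2x+y\le\frac34$. If $y\le\frac18$,
then $2x+y\le\frac23+\frac18=\frac{19}{24}$.

Suppose that $x>\frac14$ and $y>\frac18$. Since $x>v_2$, the pair is the last
cut of an $S_2$-chain $g_1,g_2,g_3,y$. Since $y>v_3$, the pair $(y,g_3)$ is
the last cut of an $S_3$-chain, and so $g_3\le\frac1{15}$. Thus
\[
2x+y\le2\Bigl(\frac14+\frac1{15}\Bigr)+\frac17<\frac{19}{24}.
\]

By (6.1), $\ell\le19/24$. To attain this length, apply Lemma (3.3) with
$D_1=\{(\frac13,\frac18)\}$, $D_n=\{(t_n,t_n)\}$ for $n\ge2$, and the first
chain $\frac13,\frac18,\frac13$. The pair in $D_1$ is covered by four terms
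equal to $t_2=\frac18$. \qed

\section{Proof of Theorem (1.10)}

Put $i_n=\lceil k_n/2\rceil$, $m=\min_ni_n\ge k/2$, $\varepsilon=1/(m+1)$ and
$\theta=1-\varepsilon$. For $n\ge0$ define
\[
(P_n,Q_n)=(1,0)\,c(k_1)\cdots c(k_n),\qquad T_n=P_n+Q_n,\qquad s_n=P_n/T_n .
\]
Then $R_n=P_n+2Q_n=(2-s_n)T_n$. For odd $k_n$, we have $P_n=Q_{n-1}$ and
$Q_n=i_nT_{n-1}$. For even $k_n$, we have $P_n=P_{n-1}$ and
$T_n=(i_n+1)T_{n-1}$. With $\gamma_n=1-s_{n-1}/(i_n+1)$, these relations give
\[
R_n\ge\frac{k_n+2}2R_{n-1},\qquad
1-s_n=\begin{cases}\dfrac{i_n}{i_n+1}\,\gamma_n^{-1},&k_n\text{ odd},\\[6pt]
\gamma_n,&k_n\text{ even}.\end{cases} \tag{7.1}
\]
In particular, $s_n\le\varepsilon$ for $n\ge1$. We compare both $\Pi$ and
$\delta^*$ with
\[
\Lambda=\prod_{n\ge1}(1-s_n).
\]

\begin{stmt}{(7.2) Lemma}
$\Lambda-\varepsilon\le\Pi\le\Lambda+1/m$.
\end{stmt}

\begin{proof}
Let $\Lambda_N$ and $\Pi_N$ be the products over $n\le N$. We have
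$\gamma_1\ge\theta$, and
$\gamma_n\ge1-\varepsilon s_{n-1}\ge(1-s_{n-1})^\varepsilon$ for $n\ge2$.
Thus $\gamma_1\cdots\gamma_N\ge\theta\Lambda_N^\varepsilon$. Since
$\gamma_n\le1$, and $i_n/(i_n+1)=(k_n+1)/(k_n+3)$ for odd $k_n$, (7.1) yields
\[
\theta\Lambda_N^{1+\varepsilon}\le\Pi_N\le\Lambda_N^\theta/\theta .
\]
Let $N\to\infty$ and use
$\Lambda^{1+\varepsilon}\ge(1+\varepsilon)\Lambda-\varepsilon$ and
$\Lambda^\theta\le\theta\Lambda+\varepsilon$.
\end{proof}

\begin{stmt}{(7.3) Lemma}
$1/\delta^*\le(1+\Lambda+3\varepsilon)/2$.
\end{stmt}

\begin{proof}
Let $\ell$ be attainable and put $\Phi_n=P_nu_n+Q_nv_n$, $n\ge1$. Then
$\ell\le\Phi_1$ by (3.4), and $\Phi_n\le R_nu_n\le1$. Let $\hat u,\hat v$ be
the two components of the right side of (3.4). By (1.2) and
$u_{n+1}\le v_{n+1}$, we have $\hat u\ge\theta\hat v$. Hence
\[
\Phi_{n+1}=P_n\hat u+Q_n\hat v\ge(\theta P_n+Q_n)v_n .
\]
It follows that $\Phi_n\le P_n/R_n+\mu_n\Phi_{n+1}$, where
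\[
\mu_n=\frac{Q_n}{\theta P_n+Q_n}=\frac{1-s_n}{1-\varepsilon s_n}\le(1-s_n)^\theta .
\]
Since $s_n\le\varepsilon\le1/2$,
\[
\frac{P_n}{R_n}=(1-\mu_n)\frac{1-\varepsilon s_n}{\theta(2-s_n)}
\le(1-\mu_n)\beta,\qquad \beta:=\frac{1+\varepsilon}{2-\varepsilon}\le1 .
\]
So $\Phi_n-\beta\le\mu_n(\Phi_{n+1}-\beta)$. By iteration,
\[
\ell\le\beta+(1-\beta)\Lambda^\theta\le1-(1-\beta)\theta(1-\Lambda).
\]
It remains to note that
$(1-\beta)\theta=(1-2\varepsilon)(1-\varepsilon)/(2-\varepsilon)\ge(1-3\varepsilon)/2$.
\end{proof}

\begin{stmt}{(7.4) Lemma}
$\delta^*\le2$ and $\displaystyle\frac1{\delta^*}\ge\frac k{k+2}\cdot\frac{1+\Lambda}2$.
\end{stmt}

\begin{proof}
a) \emph{A finite construction.} Fix $N$ and put $x_N=y_N=1/R_N$. Given
$(x_{n+1},y_{n+1})$, $n\ge1$, form the alternating chain
$x_{n+1},y_{n+1},x_{n+1},\dots$ with $k_{n+1}+2$ terms. Let $\hat v$ be its
sum and $\hat u$ the sum without the last term. Then
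\[
\binom{\hat u}{\hat v}=c(k_{n+1})\binom{x_{n+1}}{x_{n+1}+y_{n+1}},
\qquad \frac{\hat v}2\le\hat u\le\hat v .
\]
We take for $(x_n,y_n)$ a cut of this chain, using throughout one of two rules.

Rule A: take the last cut.

Rule B: take the first cut with $x_n\ge1/R_n$, or the last cut if there is none.

Put $\Psi_n=P_nx_n+Q_n(x_n+y_n)$. Then
$\Psi_n\le P_n\hat u+Q_n\hat v=\Psi_{n+1}$, with equality for the last cut,
and $\Psi_N=1$. Hence $R_n\hat v/2\le\Psi_{n+1}\le1$. So both rules give
$x_n\ge\hat v/2$, that is, $x_n\ge y_n>0$. Note also that $\Psi_1$ is the sum
of the alternating chain $x_1,y_1,\dots$ with $k_1+1$ terms.

Under Rule A, we have $\Psi_n=1$ and $R_nx_n\le2T_nx_n\le2\Psi_n=2$.

Under Rule B, we have $x_n\le1/R_n+x_{n+1}$, since no term of the chain
exceeds $x_{n+1}$. By (7.1),
\[
R_nx_n\le\sum_{j\ge0}\Bigl(\frac2{k+2}\Bigr)^j=\frac{k+2}k .
\]
Either $\Psi_n=\Psi_{n+1}$, or $x_n\ge1/R_n\ge1/(2T_n)$. In the second case,
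$\hat v\ge\Psi_{n+1}/T_n$ gives $\Psi_n\ge s_n/2+(1-s_n)\Psi_{n+1}$. By
downward induction,
\[
\Psi_n-\tfrac12\ge(1-s_n)\bigl(\Psi_{n+1}-\tfrac12\bigr)\ge0
\]
in both cases. We have thus shown, for all $n\le N$, that
\[
R_nx_n\le C,\qquad \Psi_n\ge\tfrac12,\qquad \Psi_1\ge\ell_0, \tag{7.5}
\]
where $(C,\ell_0)=(2,1)$ for Rule A and
$(C,\ell_0)=((k+2)/k,\,(1+\Lambda)/2)$ for Rule B.

b) \emph{Infinitely many steps.} Suppose first that only finitely many $k_n$
are odd. Then $s_n\to0$. Choose $N$ beyond the last odd block and so large
that $2/(2-s_N)\le C$. Continue the construction by
$x_n=y_n=x_{n-1}/(i_n+1)$ for $n>N$, using the middle cuts. For these $n$,
\[
R_nx_n\le2T_nx_n=2T_N/R_N\le C .
\]

Suppose next that infinitely many $k_n$ are odd. By a diagonal argument, let
$N\to\infty$ along a subsequence on which, for each $n$, the pair $(x_n,y_n)$
converges and the place of the cut is eventually constant. In the limit,
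each pair is still a cut of the alternating chain of the next one, and (7.5)
holds. We must check positivity. First, $x_n\ge\Psi_n/R_n>0$. Next, $y_n$ is
at least the last term of its chain. That term is $x_{n+1}$ if $k_{n+1}$ is
odd, and $y_{n+1}$ otherwise. As some later block is odd, $y_n>0$.

In both cases, Lemma (3.3) with $D_n=\{(x_n,y_n)\}$ gives a policy on an
interval of length at least $\ell_0$, with $R_n\delta(\PP,n)\le C$ for all
$n$. Hence $\delta^*\le C/\ell_0$.
\end{proof}

Combining the three lemmas, we obtain $\delta^*\le2$ and
\[
-\frac3k\le-\frac1{2m}-\frac2{k+2}\le\frac1{\delta^*}-\frac{1+\Pi}2
\le2\varepsilon\le\frac4k .
\]
Finally, if $k_n\equiv k$ is odd, then $\Pi=0$, so $\delta^*\to2$ as
$k\to\infty$ through odd values. Thus the constant $2$ cannot be lowered.
This completes the proof of Theorem (1.10). \qed

\begin{thebibliography}{9}

\bibitem{AW1} M.~Avriel and D.~J.~Wilde, \emph{Optimal search for a maximum
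with sequences of simultaneous function evaluations}, Management Sci.
\textbf{12} (1966), 722--731.

\bibitem{AW2} M.~Avriel and D.~J.~Wilde, \emph{Golden block search for the
maximum of unimodal functions}, Management Sci. \textbf{14} (1968), 307--319.

\bibitem{BW} J.~H.~Beamer and D.~J.~Wilde, \emph{Minimax optimization of
unimodal functions by variable block search}, Management Sci. \textbf{16}
(1970), 529--541.

\bibitem{CH} M.~F.~Chen and D.~H.~Huang, \emph{On the optimality in general
sense for odd-block search}, Acta Math. Appl. Sin. \textbf{11} (1995),
389--404; arXiv:1411.5748.

\bibitem{H} J.~W.~Hong, \emph{On the optimal policy for one-dimensional
search when the number of blocks is not fixed} (in Chinese), Zhongguo Kexue
(Scientia Sinica), 1974, no.~2.

\bibitem{KM} R.~M.~Karp and W.~L.~Miranker, \emph{Parallel minimax search for
a maximum}, J. Combinatorial Theory \textbf{4} (1968), 19--35.

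\bibitem{K} J.~Kiefer, \emph{Sequential minimax search for a maximum}, Proc.
Amer. Math. Soc. \textbf{4} (1953), 502--506.

\end{thebibliography}

\end{document}
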